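# Linformer with Fixed Projections: A Tight Trade-off between Depth and Projected Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The Linformer compresses $n$ keys and values to $k$ rows, on the grounds that self-attention has low rank. A low-rank factorization depends on the input, however, while the Linformer's projections are fixed in advance. We determine what this costs and how much of the cost depth recovers. Consider an attention head with at most $r$ distinct keys, so that its attention matrix has rank at most $r$. For every fixed depth $L$, with polylogarithmic width and precision, the projected dimension necessary and sufficient to simulate this head is

$$k=\tilde\Theta\big(\min\{r^{1-1/L}n^{1/L},\ r^{L/(L-1)}\}\big),$$

once $r$ exceeds a polylogarithmic threshold. For $L=1$ the second term is omitted. Thus one layer permits essentially no compression, and two layers remove the polynomial dependence on $n$ at the price of squaring the rank. The lower bound allows separate projections in every head and arbitrary computation at every token. The upper bound uses one binary matrix throughout the network.

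## 1 Introduction

The Linformer (Wang et al., 2020) replaces the keys and values of an attention head by $EK$ and $FV$, where $E,F\in\mathbb R^{k\times n}$. This lowers the cost of a head from $O(n^2)$ to $O(nk)$. Its designers justify a small $k$ by the low rank of the attention matrix. They also report two empirical findings for 12-layer models: quality depends on $k$ much more than on $n/k$, and one projection can serve the whole network.

Low rank gives a factorization for each input separately. A Linformer must use the same $E$ and $F$ on all inputs, so the rows that a token writes to are determined by its position. Depth offers a partial remedy, since a token can decide what to write, or stay silent, after seeing the earlier layers. This leads to our question: *if attention really has rank $r$, how large must $k$ be in a Linformer with $L$ layers?*

Existing theory does not settle this. Universality results for the Linformer place no polylogarithmic limit on width and precision (Alberti et al., 2023). Attention coresets are chosen after the keys are known (Liberty et al., 2026). The usual lower bounds cut the sequence in two and count the bits that cross the cut. With $r$ distinct keys they cannot exceed $\tilde O(r)$, because each half can send its distinct keys, their counts and their value sums.

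We answer the question for heads with $r$ distinct keys, up to polylogarithmic factors, at every constant depth (Table 1). The key observation is that *frequent keys mask rare ones*. The message of a rare token is usually a short signed sum of messages that frequent keys could have sent from the same position. A fixed linear projection preserves this relation. Consequently, each layer uncovers only one further band of key frequencies.

**Table 1.** Projected dimension for a head with $r$ distinct keys. The bounds for fixed projections are tight up to polylogarithmic factors.

| Projections | Layers | Projected dimension |
|---|---|---|
| Chosen after seeing the input | 1 | at most $r$ |
| Fixed | 1 | $n$ |
| Fixed | 2 | $\min\{\sqrt{nr},\ r^2\}$ |
| Fixed | 3 | $\min\{n^{1/3}r^{2/3},\ r^{3/2}\}$ |
| Fixed | $L$ | $\min\{n^{1/L}r^{1-1/L},\ r^{L/(L-1)}\}$ |

## 2 Background and Related Work

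### 2.1 Self-Attention and the Linformer

A number has *precision $p$* if it is a multiple of $2^{-p}$ with absolute value at most $2^p$.

Token $i$ carries rows $Q_i,K_i,V_i\in\mathbb R^d$. The target is $PV$, where $P=\mathrm{softmax}(QK^T)$ and the usual scaling is absorbed into $Q$. An input is an *$r$-key input* if its entries have precision $p_0$, every $\|V_i\|\le1$, and $K$ has at most $r$ distinct rows. These rows are not known in advance. The queries and values may all be different.

On such an input, $\mathrm{rank}(P)\le r$, and input-dependent projections with $k=r$ are exact. Let $E$ select one copy of each key, let $F$ sum $(V_j,1)$ over the copies, and divide the output by its last coordinate.

In an *$L$-layer Linformer*, each token holds a state, initially its input. In each head, it maps this state to one row of each of three matrices $Q',K',V'$. It then receives its row of

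$$\mathrm{softmax}\big(Q'(EK')^T\big)\,FV',\qquad E,F\in\mathbb R^{k\times n}. \tag{1}$$

After each layer, the token updates its state using the rows it received. As in Sanford et al. (2024), all tokenwise maps are arbitrary and may depend on the position. The matrices $E,F$ may differ between heads and layers, but they do not depend on the input.

The *width* $w$ bounds the total number of columns of $K'$ and $V'$ over the heads of a layer. The entries of $E,F,K',V'$ have *precision* $p$. All other arithmetic is exact.

A network may be drawn at random, independently of the input. It *$\epsilon$-simulates attention* if, for every $r$-key input and every $i$, token $i$ outputs a vector within $\epsilon$ of $(PV)_i$ with probability at least $2/3$. We write

$$k_L^*(n,r)=r\cdot\min\{(n/r)^{1/L},\ r^{1/(L-1)}\}\quad(L\ge2),\qquad k_1^*(n,r)=n.$$

Implicit constants may depend on $L$.

### 2.2 Related work

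**Position-based and content-based memory.** Peng et al. (2022) describe the Linformer as a bounded memory addressed by position. They find experimentally that addressing by content does better. Our results quantify this distinction in the worst case.

**Expressivity.** Alberti et al. (2023) prove that Linformers are universal approximators. Their construction uses the attention layer to compute one sum, which is wide or precise enough to encode the whole context. Liberty et al. (2026) give nearly optimal input-dependent coresets for bounded queries.

**Communication lower bounds.** Sanford et al. (2024) limit several subquadratic architectures through pointer chasing. Chen et al. (2024) treat multi-layer decoders, and Opazo (2026) counts the transcripts of networks that broadcast one message per layer. Our task has a summary of only $\tilde O(r)$ bits. Its difficulty comes from the fixed linear map through which the summary must be collected.

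**Sketching and sampling.** Gascón et al. (2023) recover frequent items from sums of client messages. There a client may send any vector in the sketch space, whereas a token here controls only $w$ numbers. Our construction combines Count-Min hashing (Cormode and Muthukrishnan, 2005), assigning each player a symbol to report (Acharya et al., 2020), and sensitivity sampling (Langberg and Schulman, 2010).

**Proof techniques.** Our lower bound follows the pattern of round elimination (Miltersen et al., 1998) and uses dissociated sets (Tao and Vu, 2006). The principle that sums of low entropy are nearly invariant under shifts is familiar from random walks (Kaimanovich and Vershik, 1983). The new ingredient is a two-sided form of this principle that survives interaction (Lemma 1).

## 3 Low Rank is Not Enough

In this section, we show that fixed projections can need far more than $r$ rows.

**Theorem 1** *(frequent keys mask rare keys).* Fix $L\ge1$ and let $n$ be sufficiently large. Let $d\ge3$ and $p_0\ge3\log_2n$. Put $W=w(p+\log_2n)$ and suppose $W^8\le r\le n$. Every $L$-layer Linformer of width $w$ and precision $p$ that $\frac13$-simulates attention on $r$-key inputs has

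$$k\ \ge\ k_L^*(n,r)/W^{17}.$$

*Proof outline.* We use a head whose outputs reveal which keys occur. Each key is either absent or has one of the expected frequencies $t^L,t^{L-1},\dots,1$, where $t$ is slightly below $k^*_L/r$. We show by induction that $\ell$ layers cannot distinguish a typical key outside the top $\ell$ frequency bands from an absent key.

The induction hypothesis says that the messages of the first $\ell$ layers are chosen with little knowledge of band $\ell$. Hence the messages of a typical rare key can be written in many ways as signed sums of messages from that band.

Let $q_0$ be the law of the projected keys and values when the rare key is absent. Let $q_+$ be the law when its messages are added, and $q_-$ the law when they are formally subtracted. The signed sums give $q_+q_-\ge(1-o(1))q_0^2$ at most outcomes. Since $q_+$ and $q_-$ both have total mass at most one, this forces $q_+\approx q_0$. Appendix A gives the full proof. ∎

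## 4 Model

We now build a Linformer that meets the bound. The first $L-1$ layers estimate how often each key occurs, from the most frequent keys downward. Once a key has been counted, its tokens fall silent, which exposes the next band. The last layer attends to a sample that contains a few copies of every key.

**Theorem 2** *(one shared projection suffices).* Fix $L\ge1$. Let $n\ge2$, $1\le r\le n$ and $0<\epsilon<1$. There is a random $L$-layer Linformer with

$$k=O\big(k_L^*(n,r)\,\epsilon^{-4}\log^2n\big),\qquad w=O(d+\log n),\qquad p=O(p_0+\log(nd)),$$

such that on every $r$-key input, with probability at least $1-1/n$, all outputs are within $\epsilon$ of the corresponding rows of $PV$. One $0/1$ matrix serves as both $E$ and $F$ in every head of every layer.

*Proof outline.* Put $t=k_L^*/r$. In layer $\ell$, each token whose key has not been counted speaks with probability $t^{\ell-L}$. Keys that are heard often enough are then counted. From the second layer on, each remaining key has $\tilde O(t)$ speakers, and a sparse random matrix with $\tilde O(rt)$ rows separates them.

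If $t=(n/r)^{1/L}$, the first layer also has only about $rt$ speakers. Otherwise we assign each position to one of $4r$ classes, and let it speak only if its key hashes to its class. This counts every key that occurs much more than $r$ times, regardless of $n$. Appendix B gives the full proof. ∎

## 5 Consequences

We compare the theorems with the design choices studied by Wang et al. (2020). Throughout, $\epsilon\le1/3$ is fixed, $d$ and $p_0$ are polylogarithmic, and $r=n^\alpha$ with $0<\alpha<1$.

**Effect of depth.** Among networks of width and precision $n^{o(1)}$, the optimal $k$ is $n^{1+o(1)}$ for $L=1$. For $L\ge2$ it is

$$n^{\alpha+\min\{(1-\alpha)/L,\ \alpha/(L-1)\}+o(1)}.$$

Every additional layer saves a polynomial factor, and no constant depth reaches the rank. For $r=n^{1/4}$, the exponents at depths $1,2,3,4$ are $1,\frac12,\frac38,\frac13$.

**Effect of longer sequences.** For $L\ge2$, the quantity $k_L^*$ stops growing with $n$ at $n=r^{2+1/(L-1)}$. On this class of inputs, insensitivity to sequence length therefore holds, but it requires depth.

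**Effect of sharing projections.** Theorem 1 allows unshared projections, and Theorem 2 shares a single one. Layerwise sharing thus costs at most a polylogarithmic factor on this task.

**Effect of width.** Some restriction on width is needed for our hard instances. If the possible keys are known and $w$ exceeds $r(d+1)$, tokens can encode their keys in one-hot form, and $k=1$ suffices.

## 6 Conclusion

Rank alone does not determine the projected dimension of a Linformer. For heads with $r$ distinct keys, that dimension is $k_L^*(n,r)$ up to polylogarithmic factors.

The result is asymptotic and concerns constant depth. We have not optimized the powers of $W$ and $\epsilon$, and both proofs use large logits. The lower bound applies a fortiori to all attention matrices of rank at most $r$, but the upper bound is proved only for $r$ distinct keys. We do not address whether training finds the construction.

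## Appendix A: Proof of Theorem 1

### A.1 A masking lemma

Let $\mu$ be a distribution with finite support $\Sigma$. The support contains a *blank* symbol $0$ with $\mu(0)\ge1/2$. Let $x\sim\mu^n$. Let $Y_1,\dots,Y_n$ map $\Sigma$ to an abelian group, with $Y_i(0)=0$. Write $Y_S(x)=\sum_{i\in S}Y_i(x_i)$ and $Y=Y_{[n]}$.

**Lemma 1.** Fix $z$ with $q_0:=\Pr[Y(x)=z]\ge e^{-H}$. Let $\alpha>0$, let $D\ge1$ be an integer, and put $\gamma=1/(4D)$. Let $b$ be uniform on a finite set and independent of $x$.

For each $b$, suppose we are given a set $X_b\subseteq[n]$. For each $b$ and $i$, suppose we are given a group element $y_{b,i}$, a number $\theta_{b,i}\in[2\alpha,\gamma]$, and a random tuple $(a_{i,1},\dots,a_{i,2D})\in\Sigma^{2D}$. Assume:

- (a) if $i\notin X_b$, then always $y_{b,i}=\sum_c(-1)^cY_i(a_{i,c})$;
- (b) $\alpha\Pr[a_{i,c}=a\mid b]\le\theta_{b,i}\,\mu(a)$ for all $b,i,c,a$;
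- (c) $\mathbb E_b\,\theta_{b,i}\le\bar\theta$ for all $i$.

Let $J$ contain each blank position independently with probability $\alpha/\mu(0)$, and put $q_\pm(b)=\Pr[Y(x)\pm\sum_{i\in J}y_{b,i}=z\mid b]$. Then

$$\mathbb E_b\Big(1-\frac{\sqrt{q_+(b)q_-(b)}}{q_0}\Big)_+\le O\Big(D^{3/2}\sqrt{\bar\theta(H+\alpha n)}\Big)+2\alpha\,\mathbb E_b|X_b|.$$

*Proof.* Put $\delta=\sqrt{\bar\theta(H+\alpha n)/\gamma}$. We may assume $\delta\le1$. Let $\nu$ be the law of $x$ given $Y(x)=z$. Then $\nu\le e^H\mu^n$, and so $\mathrm{KL}(\nu\|\mu^n)\le H$.

**Step 1: one block for each shift.** Given $b$ and $x$, assign the positions independently to disjoint sets. A position enters each of $B_1,\dots,B_{2D}$ with probability $\gamma$. If blank, it enters $J$ with probability $\alpha/\mu(0)$. Otherwise it is unassigned. Draw the tuples independently for $i\in J$.

Let $M_B$ be the mass function of $Y_B(x)$ under $\mu^n$, and put

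$$g_c=\sum_{i\in J}Y_i(a_{i,c}),\qquad Z_c=Y_{B_c}(x),\qquad\rho_c^\pm=\frac{M_{B_c}(Z_c\pm g_c)}{M_{B_c}(Z_c)}.$$

With $x\sim\mu^n$, condition on $b$, the assignment, the tuples and the symbols outside the blocks. The $Z_c$ are then independent with laws $M_{B_c}$. Suppose $J\cap X_b=\emptyset$. By (a), translating each $Z_c$ by $\mp(-1)^cg_c$ injects the solutions of $Y=z$ into the solutions of $Y\pm\sum_Jy_{b,i}=z$. For each $c$, one of these translations multiplies the probability of a solution by $\rho_c^+$, and the other by $\rho_c^-$. Cauchy–Schwarz gives

$$\frac{\sqrt{q_+(b)q_-(b)}}{q_0}\ge\mathbb E\Big[\mathbf 1\{J\cap X_b=\emptyset\}\prod_c\sqrt{\rho_c^+\rho_c^-}\ \Big|\ b,\ Y(x)=z\Big].$$

For every $x$, the set $J$ meets $X_b$ with probability at most $2\alpha|X_b|$. It therefore suffices to prove, for each $c$ and with $x\sim\nu$, that

$$\mathbb E\min\{1,|\ln(\rho_c^+\rho_c^-)|\}=O(\delta). \tag{2}$$

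We fix $c$ and drop it from the notation.

**Step 2: four experiments.** Let $\omega_i$ be the law of $a_{i,c}$ given $b$. Define

$$\phi_i^0(a)=\frac{\alpha\mathbf 1\{a=0\}}{\mu(0)},\qquad\phi_i^1(a)=\frac{\alpha\,\omega_i(a)}{\mu(a)}.$$

Both functions are at most $\theta_{b,i}$, and both have $\mu$-mean $\alpha$.

For $s\in\{0,1\}$, draw $b$ and $x\sim\nu$ independently. Then assign each position independently to $B$, $J$ or $O$, with probabilities

$$\mathbb P^s:\ \big(\gamma,\ \phi^s_i(x_i),\ 1-\gamma-\phi_i^s(x_i)\big),\qquad\tilde{\mathbb P}^s:\ \big(\gamma-\phi_i^s(x_i),\ \phi_i^s(x_i),\ 1-\gamma\big).$$

Each $i\in J$ receives a mark $a_i$. The mark is drawn from $\omega_i$ if $s=0$, and equals $x_i$ if $s=1$. Let $T=(b,B,J,O,a_J)$, and define $g,Z,\rho^\pm$ from $(T,x_B)$ as in Step 1. The expectation in (2) is taken under $\mathbb P^0$.

Let $\chi=\mathbb E\sum_i(\phi_i^0(x_i)^2+\phi_i^1(x_i)^2)$. The function $h_i=\mathbb E_b[(\phi_i^0)^2+(\phi_i^1)^2]/(2\bar\theta)$ takes values in $[0,1]$ and has $\mu$-mean at most $\alpha$. By Jensen's inequality,

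$$\mathbb E_\nu\sum_ih_i(x_i)\le\ln\mathbb E_\nu e^{\sum_ih_i(x_i)}\le H+\sum_i\ln\mathbb E_\mu e^{h_i}\le H+2\alpha n.$$

Hence $\chi\le4\gamma\delta^2$.

Given $(b,x)$, the assignment of position $i$ under $\tilde{\mathbb P}^s$ has chi-square divergence at most $2\phi_i^s(x_i)^2/\gamma$ from its assignment under $\mathbb P^s$. So $\mathrm{KL}(\tilde{\mathbb P}^s\|\mathbb P^s)\le2\chi/\gamma$, and Pinsker's inequality gives

$$\mathrm{TV}(\mathbb P^s,\tilde{\mathbb P}^s)=O(\delta). \tag{3}$$

**Step 3: neither side reveals $s$.** We claim that

$$\text{the laws of }(T,x_S)\text{ under }\mathbb P^0\text{ and }\mathbb P^1\text{ are }O(\delta)\text{-close in TV, for }S=B\text{ and for }S=O. \tag{4}$$

For $S=B$ we work under $\mathbb P^s$. For $S=O$ we work under $\tilde{\mathbb P}^s$, which (3) permits. In both cases $S$ is independent of $(b,x)$, and it misses each position with the same probability $\sigma\ge\gamma$.

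Generate $J$ in two stages. First put each $i\notin S$ in a set $I$ with probability $\theta_{b,i}/\sigma$. Then put each $i\in I$ in $J$ with probability $\phi_i^s(x_i)/\theta_{b,i}$. The triple $(b,S,I)$ is independent of $x$, and $\Pr[i\in I\mid S]\le\bar\theta/\gamma$.

For fixed $S$ and $i\notin S$, let $d_i=\mathbb E\,\mathrm{KL}(\nu(x_i\mid x_S,x_{<i})\,\|\,\mu)$. The chain rule gives $\sum_id_i\le H$. For fixed $I$, the chain rule and convexity give

$$\mathbb E\,\mathrm{KL}\big(\nu(x_I\mid x_S)\,\|\,\mu^I\big)\le\sum_{i\in I}d_i.$$

The right side has mean at most $\delta^2$. Replacing $x_I$ by a fresh sample from $\mu^I$ therefore changes the law of $(b,S,I,x_S,x_I)$ by $O(\delta)$.

The pair $(T,x_S)$ is generated from this list. After the replacement, and given $(b,S,x_S)$, each $i\notin S$ independently enters $J$ with mark $a$ with probability $\alpha\omega_i(a)/\sigma$. This does not depend on $s$, which proves (4).

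**Step 4: the likelihood ratio.** Summing over $x_B$ gives

$$\mathbb P^s(T,x_O)=\frac{\Pr[b]\,\gamma^{|B|}}{q_0}\ \prod_{i\in J}\alpha\omega_i(a_i)\ \prod_{i\in O}\mu(x_i)\big(1-\gamma-\phi_i^s(x_i)\big)\cdot M_B\big(z-Y_O(x)-sg\big).$$

Put

$$\xi_i=\ln\frac{1-\gamma-\phi_i^1(x_i)}{1-\gamma-\phi_i^0(x_i)},\qquad\xi_S=\sum_{i\in S}\xi_i.$$

Under $\mathbb P^s$ we have $z-Y_O(x)=Z+sg$. Thus the ratio $\mathbb P^1(T,x_O)/\mathbb P^0(T,x_O)$ equals $e^{\xi_O}\rho^-$ under $\mathbb P^0$, and $e^{\xi_O}/\rho^+$ under $\mathbb P^1$.

Write $\|X\|_s$ for the $\mathbb P^s$-mean of $\min\{1,|X|\}$. This functional satisfies the triangle inequality. Since $\min\{1,|\ln u|\}\le2|u-1|$ for $u\ge0$, statement (4) with $S=O$ yields

$$\|\ln\rho^-+\xi_O\|_0=O(\delta),\qquad\|\ln\rho^+-\xi_O\|_1=O(\delta). \tag{5}$$

**Step 5: cancellation.** Let $\xi^*=\frac{1-\gamma}{\gamma}\xi_B$. Then

$$\xi_O+\xi_J-\xi^*=\sum_i\xi_i\big(1-\mathbf 1\{i\in B\}/\gamma\big).$$

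Given $(b,x)$, the summands on the right are independent and centered under either $\mathbb P^s$. Also $|\xi_i|\le2|\phi_i^0(x_i)-\phi_i^1(x_i)|$. So the right side has second moment at most $4\chi/\gamma$, and $\mathbb E|\xi_J|\le2\chi$. We may therefore replace $\xi_O$ by $\xi^*$ in (5).

Now $\ln\rho^+-\xi^*$ is a function of $(T,x_B)$. By (4) with $S=B$, its bound also holds under $\mathbb P^0$. Adding the two bounds cancels $\xi^*$ and proves (2). ∎

### A.2 The hard inputs

Each token has a symbol $x_i\in\{0,1,\dots,r-1\}$. We call the nonzero symbols *labels*.

- Label $a$ has key $(4a,-2a^2,0)$ and scalar value $1$.
- The blank has key $(0,0,1)$ and value $0$.
- For $b<r$, token $b$ has query $\beta(b,1,2b^2-1)$, where $\beta=\lceil2\ln n\rceil$. The other queries are zero.

All vectors are padded with zeros to dimension $d$. Query $b$ gives logit $\beta(2b^2-2(a-b)^2)$ to label $a$, and logit $\beta(2b^2-1)$ to the blank. Its attention output is at least $1-1/n$ if label $b$ occurs. It is at most $1/n$ if $b$ does not occur and some blank does. Thresholding the simulated output at $1/2$ therefore tests whether $b$ occurs.

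The *transcript* $\Pi_\ell$ lists all matrices $EK'$ and $FV'$ of the first $\ell$ layers. It ranges over a set of size $2^{O(kW)}$. For a fixed network, a token's state after layer $\ell$ is determined by its position, its symbol and $\Pi_\ell$.

We first note that $k=\Omega(r/W)$. Place label $b$ at position $b+1$ or omit it, according to independent fair bits, and leave all other positions blank. Given the network, bit $b$ can be guessed from $\Pi_L$ and the earlier bits with average success at least $2/3$. Fano's inequality and the chain rule show that $\Pi_L$ has entropy $\Omega(r)$.

Now put

$$t=\min\{(n/(100r))^{1/L},\ (r/W^8)^{1/(L-1)}\},$$

omitting the second term if $L=1$. Then $rt\ge k_L^*/W^8$. If $t<W^2$, the theorem follows from $k=\Omega(r/W)$. So we assume

$$t\ge W^2,\qquad k\le rt/W^9, \tag{6}$$

and derive a contradiction. Since $W\ge\log_2n$, all $o(\cdot)$ terms below are uniform over networks satisfying (6) as $n\to\infty$.

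Let $f_0=0$ and $f_j=t^{L+1-j}$ for $1\le j\le L+1$. Thus

$$f_1\le\frac n{100r},\qquad f_2\le\frac r{W^8},\qquad f_{L+1}=1.$$

Give each label $a$ an independent uniform *level* $\lambda_a\in\{0,\dots,L+1\}$. Given $\lambda$, draw the symbols independently from the law $\mu$ with $\mu(a)=f_{\lambda_a}/n$ for each label $a$. Then $\mu(0)\ge0.99$.

Fix a deterministic network. Let $\lambda^{b\to j}$ denote $\lambda$ with $\lambda_b$ reset to $j$, and define

$$\Delta_{\ell,j}=\frac1r\sum_b\mathbb E_\lambda\,\mathrm{TV}\big(\text{law of }\Pi_\ell\text{ under }\lambda^{b\to0},\ \text{law of }\Pi_\ell\text{ under }\lambda^{b\to j}\big).$$

We prove by induction on $\ell$ that

$$\Delta_{\ell,j}=o(1)\qquad\text{for }0\le\ell<j\le L+1. \tag{7}$$

The case $\ell=0$ is trivial. Fix $\ell\in[L]$ and assume $\Delta_{\ell-1,\ell}=o(1)$.

### A.3 Most absent labels have many representations

Let $A$ be the set of labels of level $\ell$, and $N$ the set of labels of level $0$.

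Given $\Pi_{\ell-1}$, list the keys and values that token $i$ would emit in layers $1,\dots,\ell$ if its symbol were $a$. Subtract the corresponding list for the blank, and call the result $\Phi_i(a)$. It has at most $\ell w$ coordinates.

A set of labels is *dissociated at $i$* if its subsets have distinct $\Phi_i$-sums. Such sums take only $2^{O(W)}$ values, so every dissociated set has size at most some integer $D=O(W)$. A set *spans* $b$ if $\Phi_i(b)$ is a $\{0,\pm1\}$-combination of the $\Phi_i$-values of its members. A maximal dissociated subset of a set spans every member of that set.

For $v=1,\dots,r-1$, choose by a fixed rule a maximal dissociated subset $A_{i,v}$ of $A\setminus\bigcup_{v'<v}A_{i,v'}$. It may be empty. For $b\in N$, let $u_i(b)$ be the largest $u\in\{0,\dots,r-1\}$ such that each of $A_{i,1},\dots,A_{i,u}$ spans $b$.

**Lemma 2.** There is a set $R\subseteq N$, determined by $(\lambda,\Pi_{\ell-1})$, with $\mathbb E|R|=o(r)$ and

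$$\#\{b\in N\setminus R:\ u_i(b)<u\}\le W^3u\qquad\text{for all }i\text{ and all integers }u\ge1. \tag{8}$$

*Proof.* Start with $R=\emptyset$. While some pair $(i,u)$ violates (8), add $\{b\in N:u_i(b)<u\}$ to $R$ and record $(i,u,A_{i,1},\dots,A_{i,u})$. Each step adds more than $W^3u$ new labels and records $O(uD\log n)=O(uW^2)$ bits. The whole record therefore has $O(r/W)$ bits.

Let $\Gamma$ be $\lambda$ with levels $0$ and $\ell$ merged. The set $R$ can be recovered from $\Gamma$, $\Pi_{\ell-1}$ and the record. Indeed, every label of $A\setminus\bigcup_{v\le u}A_{i,v}$ is spanned by all $u$ recorded sets. So $\{b\in N:u_i(b)<u\}$ consists exactly of the labels in $(A\cup N)\setminus\bigcup_{v\le u}A_{i,v}$ that one of these sets fails to span.

Given $\Gamma$, the levels of the labels in $A\cup N$ are independent fair bits. Knowing $R$ fixes $|R|$ of them. Measuring information in bits, we obtain

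$$\mathbb E|R|\le\mathrm I(\Pi_{\ell-1};\lambda\mid\Gamma)+O(r/W).$$

By independence,

$$\mathrm I(\Pi_{\ell-1};\lambda\mid\Gamma)\le\sum_b\mathrm I(\Pi_{\ell-1};\lambda_b\mid\lambda_{-b},\Gamma)\le r\Delta_{\ell-1,\ell}=o(r).$$

The second inequality holds because the information about a fair bit is at most the total variation distance between the two conditional laws. ∎

### A.4 The induction step

Fix $j>\ell$ and $\lambda$, and put $\alpha=f_j/n$.

**Transcripts are level sets of sums.** Let $z$ be a candidate value of $\Pi_\ell$, and compute $\Phi_i$ from its first $\ell-1$ layers. Multiply each coordinate of $\Phi_i(a)$ by the $i$-th column of the relevant projection, and call the resulting array $Y_i^z(a)$. It is a linear function of $\Phi_i(a)$. Let $c^z$ be the total projected contribution of $n$ blanks, computed from $z$ in the same way. Induction over the layers shows that

$$\Pi_\ell=z\iff c^z+\sum_iY_i^z(x_i)=z.$$

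Let $q_0(z)$ be the probability of this event. For $b\in N$, with $J$ as in Lemma 1, define

$$q_\pm(z,b)=\Pr\Big[c^z+\sum_iY^z_i(x_i)\pm\sum_{i\in J}Y_i^z(b)=z\Big].$$

Writing $b$ in the positions of $J$ produces exactly the input law for $\lambda^{b\to j}$. So $q_+(\cdot,b)$ is the transcript law under $\lambda^{b\to j}$.

Moreover, $\sum_zq_-(z,b)\le1$. To see this, consider the first layer where two candidates $z,z'$ differ. In that layer the left sides of their equations coincide and the right sides do not. Hence the two events are disjoint.

**Applying Lemma 1.** Choose $H=O(kW)$ so that the transcripts with $q_0(z)<e^{-H}$ have total probability at most $e^{-W}$. Fix any other $z$. Let $b$ be uniform on $N\setminus R$, and let $m$ be the size of this set. If $m=0$, the estimate (9) below is trivial. Otherwise take

$$y_{b,i}=Y_i^z(b),\qquad X_b=\{i:u_i(b)=0\},\qquad\theta_{b,i}=\frac2{t\,(u_i(b)+1)}.$$

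Then $2\alpha\le2/(tr)\le\theta_{b,i}\le2/t\le1/(4D)$.

For $i\in X_b$, use the all-blank tuple. For $i\notin X_b$, choose $v$ uniformly in $[u_i(b)]$ and write $\Phi_i(b)$ as a signed sum over $A_{i,v}$. Put the labels with sign $+$ in even slots and those with sign $-$ in odd slots, and pad with blanks. This gives (a).

The sets $A_{i,v}$ are disjoint, so a label of $A$ is used with probability at most $1/u_i(b)$. Its mass is $f_\ell/n\ge t\alpha$. This gives (b) for labels. For the blank, (b) follows from $\theta_{b,i}\ge2\alpha$.

By (8), the $v$-th smallest value of $u_i(b)+1$ on $N\setminus R$ is at least $v/W^3$. Summing the harmonic series gives (c) with $\bar\theta=4W^4/(tm)$. Taking $u=1$ in (8) also gives $\sum_{b\in N\setminus R}|X_b|\le nW^3$.

Apply Lemma 1 at the point $z-c^z$ and multiply by $m$. Using (6) and $f_j\le r/W^8$, we get

$$\sum_{b\in N\setminus R}\Big(1-\frac{\sqrt{q_+(z,b)q_-(z,b)}}{q_0(z)}\Big)_+\le O\Big(\sqrt{\frac{W^7m(H+f_j)}t}\Big)+2f_jW^3=O\Big(\frac r{\sqrt W}\Big). \tag{9}$$

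**From two sides to one.** Put $\eta_b=\sum_z(q_0-\sqrt{q_+q_-})_+$. Averaging (9) over $z$ and $\lambda$ gives

$$\mathbb E\sum_{b\in N}\eta_b\le\mathbb E|R|+re^{-W}+O(r/\sqrt W)=o(r).$$

We have $\sum_z\sqrt{q_+q_-}\ge1-\eta_b$. Since both $q_\pm$ have mass at most one, it follows that $\sum_z(\sqrt{q_+}-\sqrt{q_-})^2\le2\eta_b$. Therefore

$$\mathrm{TV}(q_0,q_+)=\sum_z(q_0-q_+)_+\le\eta_b+\sum_z\sqrt{q_+}\,\big|\sqrt{q_-}-\sqrt{q_+}\big|\le\eta_b+\sqrt{2\eta_b}.$$

Finally, $r\Delta_{\ell,j}=(L+2)\,\mathbb E\sum_{b\in N}\mathrm{TV}(q_0,q_+)$, which is $o(r)$ by Cauchy–Schwarz. This proves (7).

### A.5 Completing the proof

For each label $b$, consider the answer that token $b$ would give if its own symbol were blank. Given the network, this test is a function of $\Pi_L$. It agrees with the token's actual answer with probability at least $0.99$.

Now average over the random network. Under $\lambda^{b\to0}$, the test reports "present" with probability at most $\frac13+0.01+o(1)$. Under $\lambda^{b\to L+1}$, label $b$ occurs with probability at least $1-1/e$. The test then reports "present" with probability at least $\frac23(1-1/e)-0.01>0.41$.

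So the mean of $\Delta_{L,L+1}$ over the network is at least $0.06-o(1)$, contradicting (7). ∎

## Appendix B: Proof of Theorem 2

Fix an input, and let $n_a$ be the multiplicity of key $a$. For a large constant $C$, put

$$t=k_L^*/r,\quad\pi_\ell=t^{\ell-L},\quad s=\lceil C\epsilon^{-2}\log n\rceil,\quad T=\lceil C\epsilon^{-1}\log n\rceil,\quad m=\lceil Cst/\epsilon\rceil.$$

In *Case I*, $t=(n/r)^{1/L}$, so $\pi_1=rt/n$. In the remaining *Case II*, $L\ge2$ and $t=r^{1/(L-1)}$, so $\pi_1=1/r$.

Below, "with high probability" means with failure probability at most $n^{-C'}$, where $C'$ can be made arbitrarily large by increasing $C$.

**The projection.** Give each position $j$ a uniform class $g(j)\in[4r]$ and uniform cells $\sigma_1(j),\dots,\sigma_T(j)\in[m]$, all independent. Index the rows of $E$ by $[4r]\times[T]\times[m]$. Column $j$ has ones in the $T$ rows $(g(j),v,\sigma_v(j))$ and zeros elsewhere. Thus $k=4rTm$, as claimed.

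Each position also holds independent uniform numbers $U_{j,\ell}\in[0,1]$. To *speak with probability $\tau$* in layer $\ell$ means to speak if $U_{j,\ell}\le\tau$. A silent token emits zero keys and values.

**Isolation.** For $\ell\ge2$, let $S_\ell=\{j:U_{j,\ell}\le131st/n_{K_j}\}$. In Case I, also let $S_1=\{j:U_{j,1}\le\pi_1\}$. These sets are independent of $E$ and have expected size at most $131rst$.

By Chernoff's bound, with high probability every class contains at most $66st$ members of each $S_\ell$. Condition on such sets and classes. For each $v$, a member shares its row with another member with probability at most $66st/m\le\epsilon/100$, independently over $v$. Hence, with high probability:

**(I)** Each $S_\ell$ touches at most $k/4$ rows. Each of its members is the only member in at least $(1-\epsilon/10)T$ of its rows.

Property (I) passes to subsets. We will check that the speakers of each sampling layer lie in $S_\ell$, so their dependence on $E$ causes no difficulty.

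**A counting head.** Suppose each token $j$ has a vector tag $y_j$. A speaker emits key $(1,y_j,\|y_j\|^2)$ and value $1$. Token $i$ uses the query $-M(\|y_i\|^2,-2y_i,1)$. The logit of a row is then $-M\sum_j\|y_j-y_i\|^2$, summed over the speakers in that row.

As $M\to\infty$, attention becomes uniform on the rows that are empty or contain only the tag $y_i$. There are finitely many configurations, so one large $M$ serves for all of them.

Call $k/T$ times the output the *reading*. Suppose at most $k/4$ rows are nonempty. Then, up to additive error $1$, the reading lies between $1$ and $4/3$ times

$$\frac1T\sum_{\text{rows containing only the tag }y_i}(\text{number of speakers in the row}). \tag{10}$$

**Layers $1,\dots,L-1$.** All keys start *active*. In layer $\ell$, all tokens with an active key $a$ obtain a common number $c_a$. We will show that, with high probability,

$$\pi_\ell n_a/4-s\ \le\ c_a\ \le\ 4\pi_\ell n_a+s. \tag{11}$$

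If $c_a\ge2s$, the key *retires*, and its tokens store $\hat n_a=\min\{n,c_a/\pi_\ell\}$. By (11),

$$n_a/6\le\hat n_a\le8n_a\quad\text{if }a\text{ retires},\qquad\pi_{\ell+1}\le12st/n_a\quad\text{if }a\text{ stays active}. \tag{12}$$

To prove (11), we use that a binomial variable with mean $u$ lies in $[u/2-s/8,\ 2u+s/8]$ with high probability.

*Sampling layers* ($\ell\ge2$, or Case I). Active tokens speak with probability $\pi_\ell$ and use their keys as tags. The speakers lie in $S_\ell$, by definition if $\ell=1$ and by (12) for the previous layer otherwise. By (I), the quantity (10) is between $0.9$ and $1$ times $\#\{j:K_j=a,\ U_{j,\ell}\le\pi_\ell\}$. This count is binomial with mean $\pi_\ell n_a$. So the reading satisfies (11), and we take it as $c_a$.

*The hashing layer* ($\ell=1$ in Case II). Use $\lceil C\log n\rceil$ heads, each with its own independently drawn, pairwise independent hash $h$ from keys to $[4r]$. Token $j$ has tag $h(K_j)$, and it speaks exactly when $h(K_j)=g(j)$.

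All speakers in a row then have the same tag, and at most $r$ of the $4r$ classes contain speakers. So the bound on the reading applies, and (10) equals the number of speakers with tag $h(a)$.

The number of speakers with key $a$ is binomial with mean $n_a/(4r)=\pi_1n_a/4$. Other keys can only increase (10). They contribute nothing unless one of them has hash $h(a)$, which happens with probability at most $1/4$ in each head. With high probability, every key has a head with no such collision. Four times the smallest reading therefore satisfies (11), and we take it as $c_a$.

**Layer $L$.** Set $e_j=0$ if token $j$ is active, and $e_j=\max\{0,\lfloor\ln(\hat n_{K_j}/(8s))\rfloor\}$ otherwise. Token $j$ speaks with probability $\tau_j=e^{-e_j}$. For retired tokens, (12) gives

$$\min\{1,s/n_{K_j}\}\le\tau_j\le131s/n_{K_j}.$$

For active tokens, $\tau_j=\pi_L=1$. Thus all speakers lie in $S_L$.

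A speaker emits key $(K_j,e_j,1)$ and value $(V_j,1)$. Token $i$ uses the query $(Q_i,1,-M)$. It divides the first $d$ coordinates of its attention output by the last one, returning zero if that coordinate vanishes.

The softmax denominator cancels in this ratio, and empty rows contribute nothing. Rows with two or more speakers are suppressed by an extra factor $e^{-M}$. For large $M$, the ratio is therefore within $\epsilon/10$ of

$$\frac{\sum_j\beta_j\zeta_jP_{ij}V_j}{\sum_j\beta_j\zeta_jP_{ij}},\qquad\zeta_j=\frac{\mathbf 1\{j\text{ speaks}\}}{\tau_j}. \tag{13}$$

Here $\beta_j$ is the fraction of speaker $j$'s rows in which it is alone. By (I), $1-\epsilon/10\le\beta_j\le1$.

Condition on $E$ and the earlier layers. The $\zeta_j$ are then independent with mean $1$. Equal keys receive equal attention, so $P_{ij}\le1/n_{K_j}$. Hence $P_{ij}/\tau_j\le1/s$ whenever $\tau_j<1$. The centered vectors $(\zeta_j-1)P_{ij}(V_j,1)$ thus have norm at most $\sqrt2/s$, and their second moments sum to at most $2/s$.

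We apply Bernstein's inequality in Hilbert space (Pinelis, 1994). It states that independent centered vectors of norm at most $B$, with second moments summing to at most $\sigma^2$, have a sum of norm at least $u$ with probability at most $2\exp(-u^2/(2\sigma^2+2Bu/3))$. With high probability, for all $i$,

$$\Big\|\sum_j(\zeta_j-1)P_{ij}(V_j,1)\Big\|\le\epsilon/10.$$

Including the factors $\beta_j$, the numerator of (13) is within $0.21\epsilon$ of $(PV)_i$, and the denominator is within $0.21\epsilon$ of $1$. The total error is at most

$$\frac{0.42\epsilon}{1-0.21\epsilon}+\frac\epsilon{10}<\epsilon.$$

A union bound gives success probability at least $1-1/n$. Every layer emits $O(d+\log n)$ key and value coordinates per token, each of precision $O(p_0+\log(nd))$. Every head uses the matrix $E$ for both projections. ∎
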